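\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{A Test-Function Proof of the Stationary Bias Expansion
in Nonlinear Two-Timescale Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With constant step sizes, the stationary mean of a stochastic
approximation algorithm usually misses its target. For nonlinear
recursions with Markov input, fast step $\eta$ and slow step
$\varepsilon$, Madhusudanarao and Singh expanded this bias into terms of
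orders $\eta$, $\varepsilon$ and $\varepsilon^2/\eta$, uniformly as
$\varepsilon/\eta\to0$. Their proof rests on a uniform approximation of
the stationary covariance. We prove the same theorem, with the same
hypotheses, coefficients and remainder, without approximating the
covariance. One scalar test function cancels the curvature of the drift,
and computing its stationary mean in two ways gives the bias. The
separation of timescales enters only through an elementary matrix lemma,
which supplies both the uniformity and the expansion in the step-size
ratio.
\end{abstract}

\section{Introduction}\label{sec:intro}
A stochastic approximation (SA) algorithm looks for a root of an averaged
vector field using noisy evaluations. When its step sizes are constant,
the iterates fluctuate forever, and their long-run mean need not be the
root. The offset is called the \emph{stationary bias}.

A two-timescale algorithm updates one group of variables with step $\eta$
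and another with a smaller step $\varepsilon=\rho\eta$. The main theorem
of Madhusudanarao and Singh \cite{MS} states that its bias is
\[
 m_{\eta,\rho}=\eta b_0+\varepsilon b_1+\frac{\varepsilon^2}{\eta}b_2
 +O\!\left(\eta^{3/2}+\frac{\varepsilon^3}{\eta^2}\right),
\]
with one error constant for all small $\eta$ and $\rho$. The hard part is
this uniformity. Curvature turns the stationary covariance into bias, and
the Lyapunov equation for that covariance degenerates as
$\rho\downarrow0$.

The proof in \cite{MS} therefore approximates the covariance first. It
changes to coordinates adapted to the fast equilibria, corrects the
iterate so that the noise becomes a martingale difference, and bounds the
remainders block by block while tracking their powers of $\rho$. It then
inverts a rescaled Lyapunov operator and undoes both transformations. A
preliminary bound on the mean is used to pass from covariance to bias,
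and a second rescaled system gives the expansion in $\rho$.

We cancel the curvature instead of computing its mean. To a coordinate
$G_i$ of the update field we add $z^\top KG$, where $z$ is the
displacement from the root. The matrix $K$, which we call the
\emph{multiplier}, is chosen so that the averaged sum has no quadratic
term. It is also chosen so that the added term is the first-order
increment of a quadratic form, whose mean is constant in stationarity.
That form may grow like $1/\rho$, but it appears only in exact
identities. Every estimate involves $K$ alone, and $K$ is a rational
function of $\rho$ with no pole at zero. Thus we keep the original
iterate and coordinates, and no error term has to be split into fast and
slow blocks.

Theorems~\ref{thm:fixed} and~\ref{thm:singular} below are Theorems~1
and~2 of \cite{MS}. Their proofs use two lemmas, both proved in
Appendix~\ref{app:lemmas}. Beyond calculus and linear algebra, we quote
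only Doeblin's convergence bound for Markov chains.

\paragraph{Related work.}
For a single timescale, first-order bias expansions appear in \cite{DDB}
for stochastic gradient descent and in \cite{AG,HZCX,LKM} for Markov
input. Kwon et al.\ \cite{KDCX} treat linear two-timescale recursions.
Lamouri, Baudry and Gast \cite{LBG} bound the order of the nonlinear
two-timescale bias in finite time. The closest work is \cite{MS}, which
contains the only earlier proof of the uniform expansion that we know.

Our tools have well-known sources. Matching a test function to the drift
is the generator form of Stein's method, used for bias expansions in
\cite{GVH,AG}. Lemma~\ref{lem:average} is a stationary version of the
Poisson-equation technique of M\'etivier and Priouret \cite{MP}. It is
used in \cite{MS} for the update field itself, and \cite{LKM} applies the
technique to general functions. The block scaling in
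Lemma~\ref{lem:multiplier} is classical for Riccati and Lyapunov
equations in singularly perturbed control \cite{KY,KKO}. Obtaining an
expansion from a linear system that is invertible at $\rho=0$ is also a
step in \cite{MS}. Our contribution is to combine these tools in a way
that removes the covariance analysis.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and its operator norms, and
$\partial$ for differentiation in $z$. \emph{Hurwitz} means that the
spectrum lies in the open left half-plane. The steps satisfy
$0<\eta\le\eta_0$ and $0<\rho\le\rho_0$, where, as in \cite{MS},
$\eta_0,\rho_0\le1$ are fixed and small enough. Constants in $O(\cdot)$
never depend on $\eta$, $\rho$ or the state $(y,z)$.

\section{Model and Assumptions}\label{sec:model}
\subsection{Recursion and Linearization}
Let $z=(x,\theta)\in\R^{d_x}\times\R^{d_\theta}=\R^d$, with $x$ fast and
$\theta$ slow. The recursion is
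\begin{equation}\label{eq:rec}
 z_{k+1}=z_k+\eta D_\rho G(Y_k,z_k),\qquad
 D_\rho=\diag(I_{d_x},\rho I_{d_\theta}).
\end{equation}
The input $Y_k$ takes values in a finite set $\mathsf Y$. Given all inputs
and iterates up to time $k$, the next input has law $P(Y_k,\cdot)$, where
$P$ is a fixed transition matrix with invariant law $\mu$. For a function
$f(y,z)$, put
\[
 Pf(y,z)=\sum_{y'}P(y,y')f(y',z),\qquad
 \bar f(z)=\sum_y\mu(y)f(y,z).
\]
Let $z^\star$ be a zero of $\bar G$. After a translation we may take
$z^\star=0$. Write
\[
 J=\partial\bar G(0)=\begin{pmatrix}A&B\\C&D\end{pmatrix},\qquad
 M_i=\partial^2\bar G_i(0)\quad(1\le i\le d),
\]
where the blocks of $J$ correspond to $(x,\theta)$.

\subsection{Standing Assumptions}
The hypotheses are Assumptions~1--5 of \cite{MS}. We omit from the first
a clause about the branch of fast equilibria, which we do not need.

\begin{assumption}[Local smoothness]\label{as:smooth}
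$\bar G$ is of class $C^3$ in a neighborhood of $0$.
\end{assumption}

\begin{assumption}[Local stability]\label{as:stable}
Both $A$ and $S=D-CA^{-1}B$ are Hurwitz.
\end{assumption}

\begin{assumption}[Mixing]\label{as:mix}
There are $n_0\ge1$, $\beta>0$ and a probability vector $\nu$ with
$P^{n_0}(y,y')\ge\beta\nu(y')$ for all $y,y'$.
\end{assumption}

\begin{assumption}[Localization]\label{as:local}
For each $\eta,\rho$, the chain $(Y_k,z_k)$ has an invariant law
$\pi_{\eta,\rho}$ under which $\E\|z\|^4=O(\eta^2)$.
\end{assumption}

\begin{assumption}[Update regularity]\label{as:regular}
For every $y$, the map $G(y,\cdot)$ is $C^2$ on $\R^d$, and its first and
second derivatives are bounded.
\end{assumption}

From now on $(Y_0,z_0)$ has law $\pi_{\eta,\rho}$, so the process is
stationary, and $m_{\eta,\rho}=\E z_0$ is the bias.

We record the immediate consequences of the assumptions. The matrix $J$
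is invertible, since $\det J=\det A\det S$. Doeblin's bound
\cite[Theorem~16.2.4]{MT} says that Assumption~\ref{as:mix} implies
\begin{equation}\label{eq:mix}
 |P^k(y,y')-\mu(y')|\le(1-\beta)^{\lfloor k/n_0\rfloor}.
\end{equation}
In particular $\mu$ is the only invariant law of $P$, so $Y_k\sim\mu$,
and the noise $\xi_k=G(Y_k,0)$ has mean $\bar G(0)=0$. H\"older's
inequality gives
\begin{equation}\label{eq:moments}
 \E\|z_k\|^j=O(\eta^{j/2}),\qquad j=1,2,3.
\end{equation}
Finally, Taylor's theorem gives, on all of $\R^d$,
\begin{align}
 G(y,z)&=G(y,0)+O(\|z\|),&
 \partial G(y,z)&=\partial G(y,0)+O(\|z\|),\label{eq:lip}\\
 \bar G(z)&=Jz+O(\|z\|^2),&
 \bar G_i(z)&=(Jz)_i+\tfrac12z^\top M_iz+O(\|z\|^3).\label{eq:taylor}
\end{align}
The last estimate holds on a small ball by Assumption~\ref{as:smooth}.
Outside that ball, its remainder is $O(\|z\|^2)$ by
Assumption~\ref{as:regular}, and hence is also $O(\|z\|^3)$.

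\section{Multiplier, Noise, and Averaging}\label{sec:tools}
\subsection{A Bounded Multiplier}
The first lemma provides the matrix that will cancel the curvature. It is
the only step that treats the two timescales separately.

\begin{lemma}[Bounded multiplier]\label{lem:multiplier}
Under Assumption~\ref{as:stable}, there is $\rho_0>0$ with the following
property. For every symmetric $d\times d$ matrix $M$ there is a matrix
$K_\rho$, whose entries are rational functions of $\rho$ with no pole in
$[0,\rho_0]$, such that for $0<\rho\le\rho_0$,
\begin{equation}\label{eq:K}
 K_\rho J+J^\top K_\rho^\top=-M
 \qquad\text{and}\qquad
 W_\rho:=K_\rho D_\rho^{-1}\ \text{is symmetric}.
\end{equation}
In particular, $K_\rho=O(1)$.
\end{lemma}

The proof, in Appendix~\ref{app:multiplier}, writes \eqref{eq:K} as a
square linear system and checks that it is nonsingular at $\rho=0$.

\subsection{The Noise Coefficient}
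The bias formula of \cite{MS} is stated through the long-run noise
covariance $Q$ and the symmetric solution $\Sigma_\rho$ of a Lyapunov
equation:
\begin{gather}
 Q=\E[\xi_0\xi_0^\top]
 +\sum_{k\ge1}\E[\xi_0\xi_k^\top+\xi_k\xi_0^\top],\label{eq:Q}\\
 D_\rho J\Sigma_\rho+\Sigma_\rho J^\top D_\rho+D_\rho QD_\rho=0.
 \label{eq:lyap}
\end{gather}
The series converges by \eqref{eq:mix}. To translate between $K_\rho$ and
$\Sigma_\rho$, note that \eqref{eq:K} gives, for every symmetric
$\Sigma$,
\[
 \Tr\bigl(W_\rho(D_\rho J\Sigma+\Sigma J^\top D_\rho)\bigr)
 =-\Tr(M\Sigma).
\]
As $M$ is arbitrary, the map
$\Sigma\mapsto D_\rho J\Sigma+\Sigma J^\top D_\rho$ is injective on
symmetric matrices, hence bijective. So \eqref{eq:lyap} has exactly one
symmetric solution, and
\begin{equation}\label{eq:dual}
 \Tr(M\Sigma_\rho)=\Tr(W_\rho D_\rho QD_\rho)=\Tr(D_\rho K_\rho Q).
\end{equation}

\subsection{Averaging over the Input}
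In stationarity, $Y_0$ and $z_0$ are usually dependent. The second lemma
computes the error made by treating them as independent.

\begin{lemma}[Stationary averaging]\label{lem:average}
Let $f:\mathsf Y\times\R^d\to\R$, possibly depending on $\rho$, be $C^1$
in $z$ with
\begin{equation}\label{eq:class}
 \partial f(y,0)=O(1),\qquad
 \partial f(y,z)=\partial f(y,0)+O(\|z\|).
\end{equation}
Under Assumptions~\ref{as:mix}--\ref{as:regular},
\[
 \E f(Y_0,z_0)=\E\bar f(z_0)
 +\eta\sum_{k\ge1}\E[\partial f(Y_k,0)D_\rho\xi_0]+O(\eta^{3/2}).
\]
\end{lemma}

The proof, in Appendix~\ref{app:average}, applies the mean value theorem
across one update. It uses nothing about $\rho$ except $\|D_\rho\|\le1$.

\section{Stationary Mean Bias}\label{sec:bias}
The leading bias has a curvature part and a Markov part, given by
\begin{equation}\label{eq:Cr}
 \mathcal C(\Sigma)_i=\tfrac12\Tr(M_i\Sigma),\qquad
 r_\rho=\sum_{k\ge1}\E[\partial G(Y_k,0)D_\rho\xi_0].
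\end{equation}
In \cite{MS}, $r_\rho$ is written as
$\E[\partial\mathcal U(Y_1,0)D_\rho\xi_0]$ with
$\mathcal U=\sum_{j\ge0}(P^jG-\bar G)$. The two expressions agree term by
term, by the Markov property and $\E\xi_0=0$.

\begin{theorem}[Fixed-ratio bias]\label{thm:fixed}
Under Assumptions~\ref{as:smooth}--\ref{as:regular}, uniformly in
$0<\rho\le\rho_0$,
\[
 m_{\eta,\rho}=\eta b(\rho)+O(\eta^{3/2}),\qquad
 b(\rho)=-J^{-1}\{\mathcal C(\Sigma_\rho)+r_\rho\}.
\]
\end{theorem}

\begin{proof}
Fix a coordinate $i$. Take $K=K_\rho$ and $W=W_\rho$ from
Lemma~\ref{lem:multiplier} with $M=M_i$, and set
\[
 f(y,z)=G_i(y,z)+z^\top KG(y,z).
\]
We compute $\E f(Y_0,z_0)$ in two ways.

\medskip\noindent\textbf{Step 1: Use stationarity.}
Let $g=G(Y_0,z_0)$, so that $z_1-z_0=\eta D_\rho g$. Since $W$ is
symmetric and $WD_\rho=K$,
\[
 z_1^\top Wz_1-z_0^\top Wz_0
 =2\eta\,z_0^\top Kg+\eta^2g^\top D_\rho Kg.
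\]
Both increments have mean zero. Hence $\E g=0$ and
$\E[z_0^\top Kg]=-\frac\eta2\E[g^\top D_\rho Kg]$. Now $K$ is bounded and
$g=\xi_0+O(\|z_0\|)$, so \eqref{eq:moments} gives
\begin{equation}\label{eq:first}
 \E f(Y_0,z_0)=-\frac\eta2\,\E[\xi_0^\top D_\rho K\xi_0]+O(\eta^{3/2}).
\end{equation}

\medskip\noindent\textbf{Step 2: Average over the input.}
By \eqref{eq:K}, $z^\top KJz=-\frac12z^\top M_iz$. The quadratic terms
from \eqref{eq:taylor} therefore cancel:
\[
 \bar f(z)=\bar G_i(z)+z^\top K\bar G(z)=(Jz)_i+O(\|z\|^3).
\]
Thus $\E\bar f(z_0)=(Jm_{\eta,\rho})_i+O(\eta^{3/2})$. The derivative of
$f$ in a direction $h$ is
\[
 \partial f(y,z)h
 =\partial G_i(y,z)h+h^\top KG(y,z)+z^\top K\,\partial G(y,z)h.
\]
It satisfies \eqref{eq:class}, by \eqref{eq:lip} and the boundedness of
$K$ and $\partial G$. Lemma~\ref{lem:average} now yields
\begin{equation}\label{eq:second}
 \E f(Y_0,z_0)=(Jm_{\eta,\rho})_i+\eta(r_\rho)_i
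 +\eta\sum_{k\ge1}\E[\xi_0^\top D_\rho K\xi_k]+O(\eta^{3/2}).
\end{equation}

\medskip\noindent\textbf{Step 3: Compare.}
The matrix $D_\rho K=D_\rho WD_\rho$ is symmetric, so \eqref{eq:Q} and
\eqref{eq:dual} give
\[
 \tfrac12\E[\xi_0^\top D_\rho K\xi_0]
 +\sum_{k\ge1}\E[\xi_0^\top D_\rho K\xi_k]
 =\tfrac12\Tr(D_\rho KQ)=\mathcal C(\Sigma_\rho)_i.
\]
Subtracting \eqref{eq:first} from \eqref{eq:second}, for each $i$, we get
$Jm_{\eta,\rho}+\eta\{r_\rho+\mathcal C(\Sigma_\rho)\}=O(\eta^{3/2})$.
Multiply by the fixed matrix $J^{-1}$.
\end{proof}

\section{Expansion in the Step-Size Ratio}\label{sec:singular}
Because the multiplier is regular at $\rho=0$, the limit
$\rho\downarrow0$ needs no new estimate.

\begin{theorem}[Singular expansion]\label{thm:singular}
Under Assumptions~\ref{as:smooth}--\ref{as:regular}, $\Sigma_\rho$ and
$b(\rho)$ extend analytically to $\rho=0$. Let $b_j$ be the coefficient
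of $\rho^j$ in $b(\rho)$. Then, uniformly for small positive $\eta,\rho$,
with $\varepsilon=\eta\rho$,
\[
 m_{\eta,\rho}=\eta b_0+\varepsilon b_1+\frac{\varepsilon^2}{\eta}b_2
 +O\!\left(\eta^{3/2}+\frac{\varepsilon^3}{\eta^2}\right).
\]
\end{theorem}

\begin{proof}
Let $M$ run over a basis of the symmetric matrices in \eqref{eq:dual}. By
Lemma~\ref{lem:multiplier}, $\Sigma_\rho$ is rational in $\rho$ with no
pole in $[0,\rho_0]$. Since $r_\rho$ is affine in $\rho$, the same holds
for $b(\rho)$. Hence $b(\rho)=b_0+\rho b_1+\rho^2b_2+O(\rho^3)$.
Substitute this into Theorem~\ref{thm:fixed} and put
$\rho=\varepsilon/\eta$.
\end{proof}

If $\Sigma^{(j)}$ and $r^{(j)}$ denote the coefficients of $\rho^j$ in
$\Sigma_\rho$ and $r_\rho$, then
$b_j=-J^{-1}\{\mathcal C(\Sigma^{(j)})+r^{(j)}\}$, with $r^{(2)}=0$.
These are the coefficients found in \cite{MS}.

\section{Conclusion}\label{sec:conclusion}
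The uniform bias expansion follows from two evaluations of one stationary
expectation. Boundedness of the multiplier makes the remainder uniform,
and its rational dependence on $\rho$ produces the terms $\eta$,
$\varepsilon$ and $\varepsilon^2/\eta$. Localization was used only
through \eqref{eq:moments}, so the weaker hypothesis
$\E\|z\|^3=O(\eta^{3/2})$ would suffice. Appendix~\ref{app:extra} shows
that the covariance approximation of \cite{MS}, although no longer
needed, follows from the same computation.

\appendix
\section{Proofs of the two lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:multiplier}: Bounded Multiplier}
\label{app:multiplier}
For a symmetric matrix $X$, partitioned according to $(x,\theta)$, write
\[
 X=\begin{pmatrix}X_1&X_2^\top\\X_2&X_3\end{pmatrix},\qquad
 K_\rho(X)=\begin{pmatrix}X_1&\rho X_2^\top\\X_2&X_3\end{pmatrix},\qquad
 \mathcal L_\rho X=K_\rho(X)J+J^\top K_\rho(X)^\top.
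\]
The matrix $K_\rho(X)D_\rho^{-1}$ is $X$ with $X_3$ replaced by
$X_3/\rho$, so it is symmetric. The map $\mathcal L_\rho$ is a linear
endomorphism of the symmetric matrices and is affine in $\rho$. It is
enough to show that $\mathcal L_0$ is injective. Then
$\det\mathcal L_\rho\ne0$ on some interval $[0,\rho_0]$, and by Cramer's
rule $K_\rho(X)$ with $X=-\mathcal L_\rho^{-1}M$ has all the stated
properties.

We use a standard fact: if $T$ is Hurwitz, $Z$ is symmetric and
$v^\top ZTv=0$ for all $v$, then $Z=0$. Indeed, $v^\top Zv$ is constant
along the solutions of $\dot v=Tv$, and all of them tend to $0$.

Suppose $\mathcal L_0X=0$. Then $z^\top K_0(X)Jz$ vanishes identically,
that is,
\[
 (x^\top X_1+\theta^\top X_2)(Ax+B\theta)
 +\theta^\top X_3(Cx+D\theta)=0\qquad\text{for all }x,\theta.
\]
Taking $\theta=0$ gives $x^\top X_1Ax=0$, so $X_1=0$. Taking
$x=-A^{-1}B\theta$ gives $\theta^\top X_3S\theta=0$, so $X_3=0$. What
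remains is $\theta^\top X_2(Ax+B\theta)=0$. For each $\theta$, the vector
$Ax+B\theta$ ranges over all of $\R^{d_x}$, so $X_2=0$.\qed

\subsection{Proof of Lemma~\ref{lem:average}: Stationary Averaging}
\label{app:average}
Let $V=\sum_{k\ge1}(P^kf-\bar f)$. Explicitly,
\[
 V(y,z)=\sum_{y'}\Bigl(\sum_{k\ge1}\{P^k(y,y')-\mu(y')\}\Bigr)f(y',z),
\]
and the inner series converge by \eqref{eq:mix}. Thus each $V(y,\cdot)$
is a fixed finite linear combination of the functions $f(y',\cdot)$, and
$V$ also satisfies \eqref{eq:class}. Both $f$ and $V$ grow at most
quadratically, so the expectations below are finite.

The function $U=f-\bar f+V$ satisfies $PU=V$. Since $z_1$ is determined
by $(Y_0,z_0)$, stationarity and the Markov property give
$\E U(Y_0,z_0)=\E U(Y_1,z_1)=\E V(Y_0,z_1)$. Equivalently,
\begin{equation}\label{eq:exact}
 \E f(Y_0,z_0)-\E\bar f(z_0)=\E[V(Y_0,z_1)-V(Y_0,z_0)].
\end{equation}
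Every point between $z_0$ and $z_1$ has norm at most
$s=\|z_0\|+\|z_1\|$. The mean value theorem, \eqref{eq:class} and
\eqref{eq:lip} give
\[
 V(Y_0,z_1)-V(Y_0,z_0)
 =\eta\{\partial V(Y_0,0)+O(s)\}D_\rho\{\xi_0+O(s)\}.
\]
By \eqref{eq:moments}, $\E[s+s^2]=O(\eta^{1/2})$. Hence the right side of
\eqref{eq:exact} equals
$\eta\,\E[\partial V(Y_0,0)D_\rho\xi_0]+O(\eta^{3/2})$. Finally,
conditioning on $Y_0$ shows that
\[
 \E[\partial V(Y_0,0)D_\rho\xi_0]
 =\sum_{k\ge1}
 \E\bigl[\{\partial f(Y_k,0)-\partial\bar f(0)\}D_\rho\xi_0\bigr],
\]
and the terms containing $\partial\bar f(0)$ vanish because
$\E\xi_0=0$.\qed

\section{The covariance and an example}\label{app:extra}
Nothing in this appendix is used in the proofs above.

\paragraph{The covariance approximation.}
Take any symmetric $M$, and repeat the proof of Theorem~\ref{thm:fixed}
with $f=z^\top K_\rho G$, leaving out the term $G_i$. Equation
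\eqref{eq:first} is unchanged. Now
$\bar f(z)=-\frac12z^\top Mz+O(\|z\|^3)$, so the first two terms on the
right of \eqref{eq:second} are replaced by $-\frac12\E[z_0^\top Mz_0]$.
Step~3 gives
\[
 \E[z_0^\top Mz_0]=\eta\Tr(M\Sigma_\rho)+O(\eta^{3/2}).
\]
Let $M$ run over a basis. Since $b(\rho)$ is bounded,
$m_{\eta,\rho}=O(\eta)$, and we obtain
$\Cov(z_0)=\eta\Sigma_\rho+O(\eta^{3/2})$ uniformly in $\rho$. This is
Proposition~2 of \cite{MS}.

\paragraph{A check against an exact formula.}
The solvable example in \cite{MS} has $d_x=1$, $d_\theta=2$, $J=-I$,
$r_\rho=0$ and $M_1=M_2=0$. Its noise covariance is $Q=c\,\ell\ell^\top$,
with $\ell=(1,1,0)^\top$ and a constant $c>0$. The remaining Hessian and
its multiplier are
\[
 M_3=\begin{pmatrix}2&1&0\\1&0&0\\0&0&0\end{pmatrix},\qquad
 K_\rho=\begin{pmatrix}
 1&\frac{\rho}{1+\rho}&0\\[2pt]
 \frac1{1+\rho}&0&0\\[2pt]
 0&0&0\end{pmatrix}.
\]
The third coordinate of $b(\rho)$ is therefore
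$\frac12\Tr(D_\rho K_\rho Q)=c\bigl(\frac12+\frac{\rho}{1+\rho}\bigr)$.
This agrees with the value derived in \cite{MS} from the exact stationary
mean.

\end{document}
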